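# A Randomized Self-Preconditioning CQ Algorithm for Split Feasibility Problems with Q ⊂ ℝᵐ: Õ(√m) Projections onto C and Õ(m) onto Q

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the consistent split feasibility problem with $C$ in a real Hilbert space and $Q\subset\mathbb R^m$. We assume exact projections in metrics chosen by the algorithm, and a known bound $R$ on the norm of $(x^*,Ax^*)$ for some solution $x^*$. We give a randomized CQ-type algorithm that updates its own preconditioners. With high probability it reaches residual $\varepsilon$ after $O(\sqrt m\log(2m)\log(20R/\varepsilon))$ projections onto $C$ and $\tilde O(m\log(20R/\varepsilon))$ projections onto $Q$. No error bound, interior point, barrier or operator norm is needed. Up to logarithms, the method therefore has both the iteration count of interior-point methods and the oracle count of cutting-plane methods. The iteration bound extends to pairs of arbitrary maximally monotone operators, using non-self-adjoint preconditioners and $\tilde O(m)$ resolvents per iteration. We also prove that deterministic methods need $\Omega(m)$ projections in total when $\varepsilon\le R/(20m)$.

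**Keywords:** split feasibility problem; CQ algorithm; self-updated preconditioner; monotone inclusion; oracle complexity

**MSC:** 47J25; 47H05; 90C25; 90C60

## 1. Introduction

Let $H$ be a real Hilbert space, $A:H\to\mathbb R^m$ a bounded linear operator, and $C\subset H$, $Q\subset\mathbb R^m$ nonempty closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Omega=\{x\in C: Ax\in Q\}.$$

With $U(x)=\frac12\operatorname{dist}(Ax,Q)^2$, Byrne's CQ algorithm [2] is

$$x_{n+1}=P_C\big(x_n-\Gamma\nabla U(x_n)\big).$$

López et al. [3] chose the stepsize without using $\|A\|$. Altıparmak et al. [4] used a fixed preconditioner $B$ and the projection $P_C^B$ in its metric. Zhang and Ma [5] then proposed

$$y_n=P_C^B\big(v_n-\Gamma_nB^{-1}\nabla U(v_n)\big),\qquad x_{n+1}=(1-\alpha_n)s_n+\alpha_n\big(y_n-\gamma_nB^{-1}\nabla U(y_n)\big),$$

where $v_n,s_n$ are inertial points and $\Gamma_n,\gamma_n$ are self-updated. They sought faster convergence, fewer projections onto each set, and a weaker hypothesis than firm nonexpansiveness of $I-P_Q$. Their theorem gives weak convergence, without a rate.

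Three lines of work bear on the number of projections needed for residual $\varepsilon$.

First, inertia gives $O(\|A\|\|x_0-x^*\|/\varepsilon)$ projections onto each set [6]. Variable, optimized and learned metrics are studied in [7–9], where linear rates depend on regularity of the problem.

Second, when both spaces have dimension $m$, cutting-plane methods [10] need no regularity. They use about $m$ calls to each set per digit of accuracy.

Third, proximal path-following methods [11,12] use about $\sqrt\nu$ preconditioned projections onto $C$ per digit, given a $\nu$-self-concordant barrier for $Q$. Every convex body has a barrier with $\nu=O(m)$ [13], but it is defined by an $m$-dimensional integral. Simulated annealing, the sampling counterpart of path-following [14], was shown in [15] to work with $\tilde O(m^{4.5})$ membership queries.

**Question:** Can a CQ-type method learn its preconditioner from projections alone, so that about $\sqrt m$ projections onto $C$ and about $m$ onto $Q$ suffice per digit for every SFP?

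We answer yes, given exact projections in chosen metrics and a bound on a solution. Here $\tilde O$ hides powers of the logarithms of $m$, the iteration count and the inverse failure probability. The contributions are as follows.

- We give a randomized algorithm with one projection onto $C$ per iteration. Its residual bound decreases by the factor $\exp(-c/(\sqrt m\log 2m))$ per iteration, where $c>0$ is absolute (Theorem 1).
- We show that $\tilde O(\sqrt m)$ projections onto $Q$ per iteration suffice on average (Theorem 2). To our knowledge, no earlier method attains both counts.
- We obtain the same rate for arbitrary maximally monotone operators in place of the normal cones, using $\tilde O(m)$ resolvents per iteration and non-self-adjoint preconditioners. In [12], one operator must be the normal cone of a set with a barrier.
- We show that deterministic methods need $\Omega(m)$ projections in total at relative accuracy of order $1/m$, whatever metrics they use (Theorem 3).

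The idea is to average the reflection in $Q$ over Gaussian perturbations, and to steer the metric so that the averaged Jacobian stays near zero. One Peaceman–Rachford step [16] then behaves like a Newton step. Changing the metric disturbs this Jacobian, but we prove that the disturbance is at most three quarters of the correction.

Several ingredients have precedents. Smoothing projections by convolution appears in [17], and tuning a splitting by an averaged Jacobian appears in [18]. Our control of an operator norm adapts the potential method of [19]. The estimators adapt multilevel Monte Carlo [20] and the noisy power method [21].

Section 2 collects the tools. Section 3 presents the algorithm and its rate, and Section 4 counts projections.

## 2. Preliminaries

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{(j)}$ denote the operator, Frobenius and Schatten $j$-norms. Let $Z=\mathbb R^m\times\mathbb R^m$. An $m\times m$ matrix $W$ defines a symmetric operator on $Z$ by

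$$W^\sharp(z,r)=(W^\top r,Wz).$$

Thus $\|W^\sharp\|=\|W\|$ and $\|W^\sharp\|_F=\sqrt2\|W\|_F$. For $c=(Y,P)\in Z$, write $[c]=\langle Y,P\rangle$. Then

$$\big|[c+c']-[c]-[c']\big|\le\|c\|\|c'\|.\tag{1}$$

**Definition 1.** A *preconditioner* is a bounded linear operator $B$ with $\langle Bx,x\rangle\ge c\|x\|^2$ for some $c>0$. For maximally monotone $M$, the *resolvent* is $J_M^B=(B+M)^{-1}B$.

The resolvent is single-valued and everywhere defined [22]. If $B$ is self-adjoint and $M$ is the normal cone $N_C$, it equals $P_C^B$.

Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^m$. For $\rho:\mathbb R^m\to\mathbb R^m$, put

$$\|\rho\|_{L^2}^2=\mathbb E\|\rho(\xi)\|^2,\qquad \mu(\rho)=\mathbb E\rho(\xi),\qquad D(\rho)=\mathbb E\,\rho(\xi)\xi^\top .$$

Bessel's inequality gives

$$\|\mu(\rho)\|^2+\|D(\rho)\|_F^2\le\|\rho\|_{L^2}^2.\tag{2}$$

**Lemma 1.** *Let $\rho$ be nonexpansive, $\mu=\mu(\rho)$ and $D=D(\rho)$. Then:*

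(i) *$D=\mathbb E\nabla\rho(\xi)$, and hence $\|D\|\le1$;*

(ii) *$\mathbb E\|W(\rho(\xi)-\mu)\|^2\le\frac12(1+\|D\|^2)\|W\|_F^2$ for every matrix $W$;*

(iii) *$\|\mathbb E\rho(\xi+a)-\mu-Da\|\le\frac12\|a\|^2$ for every $a$.*

**Proof.** Part (i) is Gaussian integration by parts.

For a unit vector $v$, expand $g=\langle v,\rho\rangle$ into Hermite components $g_j$. Then

$$1\ge\mathbb E\|\nabla g\|^2=\sum_j j\,\mathbb Eg_j^2\ge2\operatorname{Var}g-\|D^\top v\|^2.$$

Summing over the rows of $W$ gives (ii).

The densities of $\xi$ and $\xi+a$ are within $\|a\|$ in $L^1$. Hence $\|\mathbb E\nabla\rho(\xi+a)-D\|\le\|a\|$, and integration gives (iii). $\square$

**Lemma 2** (median of means [23]). *Let $X$ be a random vector with $\mathbb E\|X-\mathbb EX\|^2\le v$, where $v$ is known. Then $\mathbb EX$ can be estimated within $\epsilon$, with probability at least $1-\beta$, from $O((1+v/\epsilon^2)\log(2/\beta))$ independent samples.*

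## 3. Linear Convergence of the Residual

We work under the following assumptions.

**(P₁)** $M$ and $T$ are maximally monotone operators on $H$ and $\mathbb R^m$, respectively, and $A:H\to\mathbb R^m$ is bounded and linear.

**(P₂)** A number $R>0$ is known such that some $(x^*,q^*)$ satisfies

$$-A^*q^*\in Mx^*,\qquad q^*\in T(Ax^*),\qquad \|x^*\|^2+\|Ax^*\|^2+\|q^*\|^2\le R^2.$$

**(P₃)** The resolvents of $M$ and $T$ can be evaluated exactly for the preconditioners chosen by the algorithm.

The SFP is the case $M=N_C$, $T=N_Q$, $x^*\in\Omega$ and $q^*=0$.

Let $k$ be the least odd integer with $k\ge\log_2(2m)$, and set

$$\alpha=\frac{10^{-6}}k,\qquad\delta=\frac{10^{-5}\alpha}{\sqrt m},\qquad\theta=\frac m{R^2},\qquad w^*=(Ax^*,q^*).$$

For $0<\lambda\le1$ and $w=(y,q)$, put $\gamma_\lambda(w)=(y+\lambda q,\ q+\lambda y)$. Define two subsets of $Z$:

$$\Gamma_\lambda=\gamma_\lambda(\operatorname{gra}T),\qquad \Delta_\lambda=\{(Ax,p):-A^*p-\lambda x\in Mx\}.$$

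In $\Delta_\lambda$, the point $x$ is determined by $p$.

**Lemma 3.** *Let $w,w'\in\operatorname{gra}T$, $b=(Ax,p)\in\Delta_\lambda$ and $b'=(Ax',p')\in\Delta_{\lambda'}$, with $\epsilon=\lambda-\lambda'\ge0$.*

(i) *If $\epsilon=0$, then $[\gamma_\lambda(w')-\gamma_\lambda(w)]\ge\lambda\|w'-w\|^2$ and $[b'-b]\le-\lambda\|x'-x\|^2$.*

(ii) *In general, $[\gamma_{\lambda'}(w')-\gamma_\lambda(w)]\ge-\frac{3\epsilon^2}{2\lambda'}\|w\|^2$ and $[b'-b]\le\frac{\epsilon^2}{4\lambda'}\|x\|^2$.*

(iii) *$[\gamma_\lambda(w)-w^*]\ge\lambda(\frac14\|w\|^2-\|w^*\|^2)$ and $[b-w^*]\le\frac\lambda2(\|x^*\|^2-\|x\|^2)$.*

**Proof.** We have $\gamma_{\lambda'}(w')-\gamma_\lambda(w)=\gamma_{\lambda'}(w'-w)-\epsilon(q,y)$. Monotonicity of $T$ and (1) give

$$[\gamma_{\lambda'}(w')-\gamma_\lambda(w)]\ge\lambda'\|w'-w\|^2-2\epsilon\|w\|\|w'-w\|-\tfrac12\epsilon^2\|w\|^2.$$

Monotonicity of $M$ gives

$$[b'-b]\le-\lambda'\|x'-x\|^2+\epsilon\langle x,x'-x\rangle.$$

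These imply (i) and (ii). Monotonicity at the solution gives

$$[\gamma_\lambda(w)-w^*]\ge\lambda\langle w,w-w^*\rangle-\tfrac\lambda2\|w\|^2,\qquad[b-w^*]\le-\lambda\langle x,x-x^*\rangle,$$

and (iii) follows from Young's inequality. $\square$

**Definition 2.** A *$\lambda$-frame* is an invertible linear map $L:Z\to Z$ such that $Lc=(z,r)$ implies

$$\|z\|^2-\|r\|^2=(\theta/\lambda)[c].\tag{3}$$

Given a base point $b\in Z$, the *coordinates* of $c$ are $L(c-b)$. The frame is *symmetric* if, for some $s>0$ and invertible $S$,

$$L(Y,P)=s\,(S^{-1}Y+S^\top P,\ S^{-1}Y-S^\top P).$$

**Lemma 4.** *Fix a $\lambda$-frame $L$ and a base point $b$. In these coordinates, $\Gamma_\lambda$ is the graph $r=\rho(z)$ of a nonexpansive map on $\mathbb R^m$, and $\Delta_\lambda$ is the graph $z=K(r)$ of another. Evaluating $\rho$ costs one resolvent of $T$, and evaluating $K$ costs one resolvent of $M$.*

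*If $L$ is symmetric, both preconditioners are self-adjoint. If moreover $T=\partial\varphi$ with $\varphi$ proper, closed and convex, then $D(\rho)$ is symmetric.*

We call $\rho$ the *profile* of $(\lambda,L,b)$.

**Proof.** By (3), the form $[\cdot]$ is negative definite on the $m$-dimensional subspace $\{z=0\}$ and positive definite on $\{r=0\}$. These subspaces are therefore graphs $P=-GY$ and $P=G'Y$, where $G,G'$ are preconditioners.

Prescribing $z$ means imposing $P+GY=c$ for a known vector $c$. Put

$$N=(I+\lambda G)^{-1},\qquad E=N(G+\lambda I).$$

Then $E$ is a preconditioner, since $\langle(G+\lambda I)u,(I+\lambda G)u\rangle>0$ for $u\ne0$. On $\Gamma_\lambda$ the condition reads $q+Ey=Nc$. Its unique solution is $y=(E+T)^{-1}Nc$.

Prescribing $r$ means imposing $p=G'Ax+c'$. On $\Delta_\lambda$ this gives

$$x=(B+M)^{-1}(-A^*c'),\qquad B=\lambda I+A^*G'A.$$

Both $\rho$ and $K$ are nonexpansive by (3) and Lemma 3(i).

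For a symmetric frame, $G=G'=(SS^\top)^{-1}$, so $B$ and $E$ are self-adjoint. If $T=\partial\varphi$, then $y=\nabla h(Nc)$, where $h$ is the conjugate of $\varphi+\frac12\langle E\cdot,\cdot\rangle$. Hence

$$Y=(1-\lambda^2)N\nabla h(Nc)+\lambda Nc$$

is a gradient as a function of $c$. Up to additive constants, $c=s^{-1}S^{-\top}z$ and $r=2sS^{-1}Y-z$. So $\rho$ is a gradient, and $D(\rho)$ is symmetric by Lemma 1(i). $\square$

The algorithm can now be stated. The estimates in Steps 2 and 4 are constructed in Section 4.

---

**Algorithm 1. A self-preconditioning CQ algorithm**

**Step 0.** Set $\lambda_0=1$, $\hat D_0=0$ and $L_0(Y,P)=\frac{\sqrt\theta}2(Y+P,Y-P)$. Compute $x_0=J_M^{I+A^*A}(0)$, and set $p_0=Ax_0$, $b_0=(Ax_0,p_0)$ and $n=0$.

**Step 1.** Put $U_n=\hat D_n(\hat D_n^\top\hat D_n)^{(k-1)/2}$ and $W_n=-\alpha U_n/\|U_n\|_F$, with $W_n=0$ if $U_n=0$. Set

$$\lambda_{n+1}=e^{-2\delta}\lambda_n,\qquad L_{n+1}=e^\delta\exp(W_n^\sharp)L_n.$$

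**Step 2.** Let $\psi_n$ be the profile of $(\lambda_{n+1},L_{n+1},b_n)$. Compute $\hat\mu_n$ with

$$\|\hat\mu_n-\mu(\psi_n)\|\le\alpha/200.\tag{4}$$

**Step 3.** Let $b_{n+1}=(Ax_{n+1},p_{n+1})$ be the point of $\Delta_{\lambda_{n+1}}$ for which the second component of $L_{n+1}(b_{n+1}-b_n)$ equals $\hat\mu_n$.

**Step 4.** Let $\rho_{n+1}$ be the profile of $(\lambda_{n+1},L_{n+1},b_{n+1})$. Compute $\hat D_{n+1}$ with

$$\|\hat D_{n+1}-D(\rho_{n+1})\|\le\alpha.\tag{5}$$

Increase $n$ and return to Step 1.

---

**Remark 1.** The map $\exp(W^\sharp)$ preserves $\|z\|^2-\|r\|^2$, so $L_n$ is a $\lambda_n$-frame. If every $\hat D_n$ is symmetric, then so is every frame, with $S_{n+1}=S_ne^{-W_n}$. For the SFP, Step 3 is then the CQ-type step

$$x_{n+1}=P_C^B\Big(x_n-B^{-1}\big(\lambda x_n+A^*(p_n-s^{-1}S^{-\top}\hat\mu_n)\big)\Big),\qquad B=\lambda I+A^*(SS^\top)^{-1}A,$$

where $\lambda,s,S$ have index $n+1$.

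Call $(\lambda,L,b)$ *balanced* if $b\in\Delta_\lambda$ and its profile $\rho$ satisfies

$$\|\mu(\rho)\|\le\alpha/100,\qquad\|D(\rho)^\sharp\|_{(k+1)}\le10^{-3}.$$

In particular, $\|D(\rho)\|\le10^{-3}$. Let $w(z)\in\operatorname{gra}T$ be a point for which $\gamma_\lambda(w(z))$ has coordinates $(z,\rho(z))$. It is unique by Lemma 3(i).

**Lemma 5.** *If $(\lambda,L,b)$ is balanced and $b=(Ax,p)$, then*

$$\|w\|_{L^2}\le3R,\qquad\|x\|\le3R,\qquad\operatorname{dist}(b,\operatorname{gra}T)\le20R\sqrt\lambda.$$

**Proof.** Put $\mu(a)=\mathbb E\rho(\xi+a)$. By Lemma 1(iii), $\|\mu(a)\|\le\alpha$ whenever $\|a\|\le\alpha$. Since $K(0)=0$, Brouwer's theorem gives $a$ with $\|a\|\le\alpha$ and $a=K(\mu(a))$.

The mean of $\gamma=\gamma_\lambda(w(\xi+a))$ has coordinates $(a,\mu(a))$. It is therefore a point $\hat b=(A\hat x,\hat p)$ of $\Delta_\lambda$. By (3),

$$\mathbb E[\gamma-w^*]=[\hat b-w^*]+\mathbb E[\gamma-\hat b]\le[\hat b-w^*]+\lambda R^2.$$

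Lemma 3(iii) now yields

$$\tfrac14\mathbb E\|w(\xi+a)\|^2+\tfrac12\|\hat x\|^2\le2R^2.$$

By (3) and Lemma 3(i), both $\|w(\xi+a)-w(\xi)\|$ and $\|\hat x-x\|$ are at most $\alpha/\sqrt\theta\le\alpha R$. The first two bounds follow.

Next, given $z$, let $a$ be its projection onto the ball of radius $\alpha$, and put $t=\|z-a\|$. Nonexpansiveness and Jensen's inequality give $\|\rho(z)-\mu(a)\|^2\le t^2+m$. Therefore

$$\|\rho(z)\|^2\le\big(\alpha+\sqrt{t^2+m}\big)^2\le(t+\alpha)^2+m+2\alpha\sqrt m\le\|z\|^2+2m.$$

By (3), this says that $[\gamma-b]\ge-2\lambda R^2$ for all $\gamma\in\Gamma_\lambda$.

By Minty's theorem [22], choose $\bar w=(y,q)\in\operatorname{gra}T$ with $(1+\lambda)(y+q)=Ax+p$. For $\gamma=\gamma_\lambda(\bar w)$, the difference $\gamma-b$ has the form $(u,-u)$. Hence $\|\gamma-b\|\le2R\sqrt\lambda$. By (1),

$$[\gamma-w^*]\le[b-w^*]+2\lambda R^2+(2\|\bar w\|+R)\,2R\sqrt\lambda.$$

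Together with Lemma 3(iii), this gives $\frac14\lambda\|\bar w\|^2\le5R^2+4R\sqrt\lambda\|\bar w\|$. Thus $\sqrt\lambda\|\bar w\|\le18R$, and

$$\|b-\bar w\|\le\|b-\gamma\|+\lambda\|\bar w\|\le20R\sqrt\lambda.\qquad\square$$

The next lemma is the central estimate.

**Lemma 6.** *Suppose that $(\lambda_n,L_n,b_n)$ is balanced, with profile $\rho_n$, and that (4) holds. Then*

$$\|\psi_n-\rho_n\|_{L^2}\le3\alpha,\qquad\|\rho_{n+1}-\psi_n\|_{L^2}\le3\alpha,\qquad\|\mu(\rho_{n+1})\|\le\alpha/100,$$

*and*

$$\|D(\rho_{n+1})-D(\rho_n)-W_n\|_F\le\tfrac34\alpha.\tag{6}$$

**Proof.** Write $W=W_n$. "Old coordinates" refer to $(L_n,b_n)$. Let $c\in Z$ have old coordinates $(a_1,a_2)$, and let $\phi$ be the profile of $(\lambda_{n+1},L_{n+1},c)$.

The point of $\Gamma_{\lambda_{n+1}}$ represented by $(\xi,\phi(\xi))$ has old coordinates

$$(a_1,a_2)+e^{-\delta}e^{-W^\sharp}(\xi,\phi)=(a_1+\xi-W^\top\phi,\ a_2+\phi-W\xi)+\eta,$$

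where

$$\eta=\big((e^{-\delta}-1)e^{-W^\sharp}+(e^{-W^\sharp}-I+W^\sharp)\big)(\xi,\phi).$$

The first matrix in this sum has operator norm at most $\delta e^\alpha$. The second has Frobenius norm at most $\alpha^2$. By Lemma 1, the covariance of $(\xi,\phi)$ is at most $2I$. Consequently,

$$\|\eta\|_{L^2}\le1.6\cdot10^{-5}\alpha\,(1+\|\mu(\phi)\|).$$

Compare this point with the point of $\Gamma_{\lambda_n}$ that has old coordinates $(\xi,\rho_n(\xi))$. We have $(\lambda_n-\lambda_{n+1})^2/(\lambda_n\lambda_{n+1})=4\sinh^2\delta$. So Lemma 3(ii) and (3) show that their coordinate differences satisfy

$$\|\Delta r\|\le\|\Delta z\|+2.5\,\delta\sqrt\theta\,\|w(\xi)\|.$$

By Lemma 5, the last term has $L^2$ norm at most $7.5\cdot10^{-5}\alpha$. Apply Lemma 1(ii) to $W^\top(\phi-\mu(\phi))$. This gives

$$\|a_2+\phi-\rho_n-W\xi\|_{L^2}\le\Big(\|a_1\|^2+\tfrac12(1+\|D(\phi)\|^2)\alpha^2\Big)^{1/2}+2\alpha\|\mu(\phi)\|+10^{-4}\alpha.\tag{7}$$

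First take $c=b_n$, so that $a_1=a_2=0$ and $\phi=\psi_n$. The left side of (7) is at least $\|\mu(\psi_n)-\mu(\rho_n)\|$. Hence $\|\mu(\psi_n)\|\le1.02\alpha$. Substituting this back into (7) gives $\|\psi_n-\rho_n\|_{L^2}\le3\alpha$. By (4) and (2),

$$\|\hat\mu_n\|\le1.03\alpha,\qquad\|D(\psi_n)\|\le10^{-3}+3\alpha.$$

Now take $c=b_{n+1}$, and write $L_{n+1}(b_{n+1}-b_n)=(u,\hat\mu_n)$. The second inequality in Lemma 3(ii), together with $\|x_n\|\le3R$, gives

$$\|a_1\|\le\|a_2\|+10^{-4}\alpha.\tag{8}$$

Also $\|(a_1,a_2)-(u,\hat\mu_n)\|\le2\alpha\|(u,\hat\mu_n)\|$. It follows that $\|u\|\le1.04\alpha$ and $\|a_2\|\le1.04\alpha$.

Since $\rho_{n+1}(z)=\psi_n(z+u)-\hat\mu_n$, we obtain $\|\rho_{n+1}-\psi_n\|_{L^2}\le3\alpha$, and hence $\|D(\rho_{n+1})\|\le0.002$. Lemma 1(iii) gives

$$\|\mu(\rho_{n+1})\|\le\alpha/200+\|D(\psi_n)\|\|u\|+\tfrac12\|u\|^2\le\alpha/100.$$

Let $X$ be the left side of (6). By (2), the left side of (7) is at least

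$$\big(\|a_2+\mu(\rho_{n+1})-\mu(\rho_n)\|^2+X^2\big)^{1/2}.$$

Thus (7) and (8) imply

$$(\|a_2\|^2+X^2)^{1/2}\le(\|a_2\|^2+0.501\alpha^2)^{1/2}+0.021\alpha.$$

The square root on the right is at most $1.26\alpha$. After squaring, $\|a_2\|^2$ cancels and leaves $X^2\le0.555\alpha^2$. This proves (6). $\square$

**Theorem 1.** *Assume (P₁)–(P₃), and suppose that (4) and (5) hold at every iteration. Then, for all $n$,*

$$\|x_n\|\le3R,\qquad\operatorname{dist}(-A^*p_n,Mx_n)\le3Re^{-2\delta n},\qquad\operatorname{dist}\big((Ax_n,p_n),\operatorname{gra}T\big)\le20Re^{-\delta n}.$$

*For the SFP, $x_n\in C$ and $\operatorname{dist}(Ax_n,Q)\le20Re^{-\delta n}$. Every weak cluster point of $(x_n)$ then belongs to $\Omega$.*

**Proof.** We show by induction that $(\lambda_n,L_n,b_n)$ is balanced. The set $\Gamma_1$ is the diagonal of $Z$, and $b_0\in\Gamma_1\cap\Delta_1$. Hence $\rho_0=0$, so the initial triple is balanced and $\hat D_0=D(\rho_0)$.

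Suppose that the $n$th triple is balanced. By Lemma 6, it remains only to bound the Schatten norm. Put

$$V=\hat D_n^\sharp,\qquad X_t=(1-t)D(\rho_n)^\sharp+tD(\rho_{n+1})^\sharp\quad(0\le t\le1).$$

By (5) and (6), $\|X_t-V\|\le3\alpha$. Since $(2m)^{1/k}\le2$, Schatten norms of order at least $k$ on $Z$ are at most twice the operator norm.

If $\|V\|<60k\alpha$, then $\|X_1\|_{(k+1)}\le126k\alpha<10^{-3}$.

Otherwise, $\|X_t-V\|_{(2k)}\le\|V\|_{(2k)}/(10k)$. Expanding the power and using Hölder's inequality gives

$$\|X_t^k-V^k\|_F\le\big((1+\tfrac1{10k})^k-1\big)\|V\|_{(2k)}^k\le0.11\|V^k\|_F.$$

Because $k$ is odd, $V^k=U_n^\sharp$, and so $W_n^\sharp=-\sqrt2\alpha V^k/\|V^k\|_F$. By (6),

$$\langle X_t^k,X_1-X_0\rangle_F\le\sqrt2\alpha\|V^k\|_F\big(-1+\tfrac34+0.11\cdot\tfrac74\big)<0.$$

Thus $\operatorname{tr}X_t^{k+1}$ decreases in $t$, and $\|X_1\|_{(k+1)}\le\|X_0\|_{(k+1)}\le10^{-3}$. This completes the induction.

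The three bounds follow from Lemma 5, $\lambda_n=e^{-2\delta n}$ and $-A^*p_n-\lambda_nx_n\in Mx_n$. For the SFP, $\operatorname{dom}M=C$ and $\operatorname{dom}T=Q$, and both sets are weakly closed. $\square$

## 4. The Number of Projections

Fix $\beta\in(0,1)$, and put $\Lambda_n=\log(4m(n+1)/\beta)$.

**Theorem 2.** *Assume (P₁)–(P₃). Steps 2 and 4 have randomized implementations for which, with probability at least $1-\beta$, conditions (4) and (5) hold for all $n$, with the following costs.*

(i) *In general, iteration $n$ uses one resolvent of $M$ and $O(k^2(m+\Lambda_n))$ resolvents of $T$. The latter form two parallel batches.*

(ii) *If $T$ is the subdifferential of a proper closed convex function, all preconditioners can be taken self-adjoint. The first $n$ iterations then use $n+1$ resolvents of $M$ and $O(n\sqrt m\,\Lambda_n^6)$ resolvents of $T$.*

**Proof.** We condition on all earlier estimates having succeeded, so that the results of Section 3 apply. Each of the two estimates in iteration $n$ is allowed failure probability $\beta/(4(n+1)^2)$. These probabilities sum to less than $\beta$.

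(i) Use the sample means of $\psi_n(\xi)$ and $\rho_{n+1}(\xi)\xi^\top$, with $N=O((m+\Lambda_n)/\alpha^2)$ samples.

The error in the first mean has expectation at most $\sqrt{m/N}$. It is an $N^{-1/2}$-Lipschitz function of the samples, so Gaussian concentration gives (4).

For unit vectors $u,v$, the variable $\langle u,\rho_{n+1}(\xi)\rangle\langle v,\xi\rangle$ is a product of subgaussian variables with absolutely bounded parameters. Bernstein's inequality and $\frac14$-nets of size $9^m$ give (5); see [24] for these inequalities.

(ii) We construct the two estimates separately.

*The mean.* Lemma 6 gives

$$\|\psi_0\|_{L^2}\le3\alpha,\qquad\|\psi_n-\psi_{n'}\|_{L^2}\le6\alpha|n-n'|.$$

Let $\ell=\lceil\log_2\sqrt m\rceil$. If $2^\ell$ divides $n$, estimate $\mu(\psi_n)$ directly. Otherwise, let $2^j$ be the largest power of two dividing $n$. Estimate the mean of $\psi_n(\xi)-\psi_{n-2^j}(\xi)$, using the same $\xi$ in both terms, and add it to $\hat\mu_{n-2^j}$.

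Make each estimate by Lemma 2, with accuracy $\alpha/(200(\ell+1))$. At most $\ell+1$ errors accumulate, so (4) holds.

The estimate at $n=0$ costs $O(k^2\Lambda_0)$ evaluations. Each later direct estimate costs $O(mk^4\Lambda_n)$, and there are at most $n/\sqrt m$ of them. An estimate at level $j<\ell$ costs $O(4^jk^2\Lambda_n)$, and there are at most $n/2^j$ of them. The total is $O(n\sqrt m\,k^4\Lambda_n)$.

*The matrix.* We keep $\hat D$ symmetric. By Remark 1 and Lemma 4, the preconditioners are then self-adjoint and $D=D(\rho)$ is symmetric, where $\rho=\rho_{n+1}$. Start from $\hat D=\hat D_n$, and write $F=D-\hat D$. Set

$$\tau=\lceil\log_2(8\sqrt m)\rceil,\qquad h=\frac\alpha{100\tau m},\qquad g(v,\xi)=\frac{\|v\|}h\Big(\rho\big(\xi+hv/\|v\|\big)-\rho(\xi)\Big),$$

with $g(0,\xi)=0$. Then $\|g(v,\xi)\|\le\|v\|$, and Lemma 1(iii) gives $\|\mathbb Eg(v,\xi)-Dv\|\le h\|v\|$.

Now $g(v,\xi)$ is almost surely an average of $\nabla\rho\,v$ along a segment of length $h$. Jensen's inequality and the density bound in the proof of Lemma 1 therefore give, for unit $u$,

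$$\mathbb E\langle u,g(v,\xi)\rangle^2\le\mathbb E\langle u,\nabla\rho(\xi)v\rangle^2+h\|v\|^2.\tag{9}$$

Take $N=\lceil c_0(\tau^2+\Lambda_n)/\alpha^2\rceil$, where $c_0\ge10^4$ is a large absolute constant. A *trial* draws a standard Gaussian vector $v_0$ and computes, with fresh samples,

$$v_{l+1}=\frac1N\sum_{i=1}^Ng(v_l,\xi_{l,i})-\hat Dv_l\qquad(0\le l<\tau).$$

It *succeeds* if $\|v_{l+1}\|\ge\frac\alpha2\|v_l\|>0$ for some $l$. In that case, add the symmetric part of $v_{l+1}v_l^\top/\|v_l\|^2$ to $\hat D$, for one such $l$. Stop after $J=\lceil c_0\Lambda_n\rceil$ consecutive unsuccessful trials.

We claim that a trial succeeds with probability at least $1/5$ whenever $f=\|F\|>\alpha$. Let

$$\sigma_l^2=\max_{\|u\|=1}\mathbb E\langle u,v_l\rangle^2.$$

Then $\sigma_0=1$ and $\mathbb E\|v_l\|^2\le m\sigma_l^2$. By (9) and independence, for every unit $u$,

$$\big(\mathbb E\langle u,v_{l+1}-Fv_l\rangle^2\big)^{1/2}\le\kappa\sigma_l,\qquad\kappa=h\sqrt m+\sqrt{2/N}\le\frac\alpha{40\tau}.$$

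Hence $\sigma_l\le(f+\kappa)^l$. For a unit eigenvector $u$ with eigenvalue $\pm f$, induction gives

$$\Big(\mathbb E\big(\langle u,v_\tau\rangle-(\pm f)^\tau\langle u,v_0\rangle\big)^2\Big)^{1/2}\le(f+\kappa)^\tau-f^\tau\le f^\tau/10.$$

Since $\Pr(|\langle u,v_0\rangle|\ge1)>0.31$, Markov's inequality shows that

$$\|v_\tau\|\ge f^\tau/2\quad\text{and}\quad\|v_0\|\le4\sqrt m$$

hold together with probability at least $0.31-\frac1{25}-\frac1{16}>\frac15$. In that event, $\|v_\tau\|\ge(\alpha/2)^\tau\|v_0\|$, so the trial succeeds. This proves the claim.

By the bounded differences inequality, outside half of the allowed failure probability, all steps of the first $(72m+1)J$ trials satisfy

$$\|v_{l+1}-Fv_l\|\le\tfrac\alpha8\|v_l\|.$$

At a success, put $v=v_l/\|v_l\|$ and $d=v_{l+1}/\|v_l\|$. Then $\|Fv\|\ge3\alpha/8$, and

$$\|F-dv^\top\|_F^2=\|F\|_F^2-\|Fv\|^2+\|Fv-d\|^2\le\|F\|_F^2-\alpha^2/8.$$

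Symmetrization does not increase this norm. Thus each success lowers $\|F\|_F^2$ by at least $\alpha^2/8$.

At the start of Step 4, the previous estimate and (6) give $\|F\|_F\le\alpha\sqrt m+2\alpha$. There are therefore at most $72m$ successes, and the procedure stops within the trials considered above. The probability of stopping with $\|F\|>\alpha$ is at most $(72m+1)(4/5)^J$. This is within the remaining allowance, so (5) holds.

Finally, $F=0$ initially. Between consecutive executions of Step 4, $\|F\|_F^2$ increases by at most

$$4\alpha^2\sqrt m+4\alpha^2\le8\alpha^2\sqrt m.$$

The first $n$ iterations thus contain at most $64n\sqrt m$ successes. Each trial costs $2\tau N$ evaluations, so the total is $O(n\sqrt m\,J\tau N)=O(n\sqrt m\,\Lambda_n^6)$. $\square$

**Corollary 1.** *Suppose that the SFP has a solution with $\|x^*\|^2+\|Ax^*\|^2\le R^2$, where $R$ is known. Suppose also that exact projections onto $C$ and $Q$ are available in arbitrary self-adjoint metrics. Let $0<\varepsilon\le R$ and $n=\lceil\delta^{-1}\log(20R/\varepsilon)\rceil$.*

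*With probability at least $1-\beta$, Algorithm 1 returns $x_n\in C$ with $\operatorname{dist}(Ax_n,Q)\le\varepsilon$, using*

$$O\Big(\sqrt m\,\log(2m)\log\frac{20R}\varepsilon\Big)\ \text{projections onto }C\quad\text{and}\quad O\Big(m\,\Lambda_n^7\log\frac{20R}\varepsilon\Big)\ \text{onto }Q.$$

**Proof.** Combine Theorem 1 with Theorem 2(ii). $\square$

We finish with a lower bound, proved by the resisting-oracle method [25].

**Theorem 3.** *Let $H=\mathbb R^m$, $A=I$ and $m\ge2n+11$. Consider a deterministic method that is given $R$ and learns about $C$ and $Q$ only through at most $n$ projections in total, in self-adjoint metrics of its choice. There are affine sets $C,Q$ satisfying (P₂) for which its output $\hat x$ obeys*

$$\operatorname{dist}(\hat x,C)+\operatorname{dist}(\hat x,Q)\ge\frac R{37(n+2)}.$$

*In particular, reaching $R/(20m)$ requires more than $(m-11)/2$ projections.*

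**Proof.** Append the two Euclidean projections of $\hat x$ as further queries, and put $N=n+2$. By scaling, assume $R=5\sqrt{2N}$. Let $c_1=0$, and let $c_2$ be a unit vector.

For $a=1,2$, the oracle maintains subspaces $X_a\perp N_a$. The answers for the $a$th set lie in $c_a+X_a$, and their normals lie in $N_a$. It also maintains vectors $x,s$ with

$$x-c_a\perp N_a,\qquad s\perp X_1+X_2,\qquad\langle s,c_2\rangle=1,\qquad\langle s,x\rangle=0.\tag{10}$$

Initially the subspaces are zero, $x=0$ and $s=c_2$.

Before each query, choose six orthonormal vectors $e_j$ orthogonal to all these subspaces and to $x,s,c_2$. The dimension assumption permits this. Put $x^j=x+5e_j$ and $s^i=s+5e_i$. We shall answer so that (10) holds for some pair $(x^j,s^i)$ with $j\ne i$.

Let the query be $(B,v)$ for set $a$. Equip $V=\{u\in N_a^\perp:Bu\perp X_a\}$ with the $B$-inner product, and decompose

$$v-c_a=v_X+v_V+v_0,\qquad v_X\in X_a,\quad v_V\in V,\quad Bv_0\in N_a.$$

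For $\eta\in V$ with $\|\eta\|_B=\|v_V\|_B$, consider the answer $z=c_a+v_X+(v_V+\eta)/2$. Adjoining $z-c_a$ to $X_a$ and $B(v-z)$ to $N_a$ preserves their orthogonality.

Let $f_j$ and $g_i$ be the $B$-projections of $x^j-c_a$ and $B^{-1}s^i$ onto $V$. All products in the next three paragraphs are those of $V$. We have

$$\langle f_j,g_i\rangle=\omega+25\cdot\mathbf 1_{\{i=j\}},\qquad\omega\in\{0,-1\}.$$

Condition (10) is preserved if

$$\langle\eta,f_j\rangle=\langle v_V,f_j\rangle,\qquad\langle\eta,g_i\rangle=-\langle v_V,g_i\rangle.\tag{11}$$

If $v_V=0$, take $\eta=0$. Otherwise normalize $\|v_V\|=1$, and let primes denote components orthogonal to $v_V$. Suppose that some $j\ne i$ satisfies

$$\|f_j'\|^2\|g_i'\|^2-\langle f_j',g_i'\rangle^2>4\|f_j'\|\|g_i'\|.\tag{12}$$

Then $v_V,f_j,g_i$ are independent, and $\|f_j'\|\|g_i'\|>2+|\langle f_j',g_i'\rangle|$. In the Gram matrix prescribed for $(\eta,f_j,g_i)$ by (11), the Schur complement of the first entry has diagonal $\|f_j'\|^2,\|g_i'\|^2$ and off-diagonal entry $2\omega-\langle f_j',g_i'\rangle$. It is positive definite, so the required $\eta$ exists.

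Suppose instead that (12) fails for all $j\ne i$. Let $j_0$ maximize $\|f_j'\|$, and let $i_0$ maximize $\|g_i'\|$ over $i\ne j_0$. Let $\Pi$ project onto the orthogonal complement of $v_V,f_{j_0},g_{i_0}$. For $i,j$ among the other four indices, the failure of (12) at $(j,i_0)$ and $(j_0,i)$ gives

$$\|\Pi f_j\|^2\|g_{i_0}'\|^2\le4\|f_j'\|\|g_{i_0}'\|,\qquad\|\Pi g_i\|^2\|f_{j_0}'\|^2\le4\|g_i'\|\|f_{j_0}'\|.$$

By maximality, $\|\Pi f_j\|\|\Pi g_i\|\le4$. The $4\times4$ matrix with entries $\langle f_j,g_i\rangle-\langle\Pi f_j,\Pi g_i\rangle$ has rank at most three. Yet its diagonal entries are at least $20$, and its other entries have modulus at most $5$. This contradicts strict diagonal dominance. Hence an answer always exists.

At the end, take the two sets to be $c_a+X_a+\mathbb R(x-c_a)$. They reproduce all answers and contain $x$, with $2\|x\|^2\le50N=R^2$. Also $\|s\|^2\le26N$. By (10), the two projections of $\hat x$ are at distance at least

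$$1/\|s\|\ge R/(37N).\qquad\square$$

## 5. Conclusions

A preconditioner learned from randomly perturbed projections makes the residual of a CQ-type method decay linearly on every consistent SFP with $Q\subset\mathbb R^m$, given a bound on a solution. Up to logarithms, each digit costs $\sqrt m$ projections onto $C$ and $m$ onto $Q$. The rate persists for arbitrary maximally monotone operators, at the cost of more resolvent evaluations.

These are oracle bounds. A projection in a general metric may cost much more than a Euclidean one, and the constants above are not intended for computation. We prove a rate for the residual, not convergence of the whole sequence of iterates. Theorem 3 covers only deterministic methods, so optimality among randomized methods is not established.

## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
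2. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
3. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
4. Altıparmak, E.; Jolaoso, L.O.; et al. Pre-conditioning CQ algorithm for solving the split feasibility problem and its application to image restoration problem. *Optimization* **2025**, 3123–3141.
5. Zhang, Y.; Ma, X. A pre-conditioning CQ algorithm with double inertia and self-updated stepsizes for split feasibility problems in Hilbert spaces. MDPI, 10 February 2026.
6. Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2009**, *2*, 183–202.
7. Combettes, P.L.; Vũ, B.C. Variable metric forward–backward splitting with applications to monotone inclusions in duality. *Optimization* **2014**, *63*, 1289–1318.
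8. Giselsson, P.; Boyd, S. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Autom. Control* **2017**, *62*, 532–544.
9. Zhang, W.; Gao, W.; Udell, M. Operator splitting methods with online scaling. arXiv:2609.10732, **2026**.
10. Vaidya, P.M. A new algorithm for minimizing convex functions over convex sets. *Math. Program.* **1996**, *73*, 291–341.
11. Tran-Dinh, Q.; Kyrillidis, A.; Cevher, V. A single-phase, proximal path-following framework. arXiv:1603.01681, **2016**.
12. Tran-Dinh, Q.; Sun, T.; Lu, S. Self-concordant inclusions: A unified framework for path-following generalized Newton-type algorithms. *Math. Program.* **2019**, *177*, 173–223.
13. Nesterov, Y.; Nemirovskii, A. *Interior-Point Polynomial Algorithms in Convex Programming*; SIAM, 1994.
14. Abernethy, J.; Hazan, E. Faster convex optimization: Simulated annealing with an efficient universal barrier. In *Proc. ICML*, 2016.
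15. Kalai, A.T.; Vempala, S. Simulated annealing for convex optimization. *Math. Oper. Res.* **2006**, *31*, 253–266.
16. Lions, P.L.; Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* **1979**, *16*, 964–979.
17. Chen, C.; Mangasarian, O.L. A class of smoothing functions for nonlinear and mixed complementarity problems. *Comput. Optim. Appl.* **1996**, *5*, 97–138.
18. Rangan, S.; Schniter, P.; Fletcher, A.K. Vector approximate message passing. *IEEE Trans. Inf. Theory* **2019**, *65*, 6664–6684.
19. Cohen, M.B.; Lee, Y.T.; Song, Z. Solving linear programs in the current matrix multiplication time. *J. ACM* **2021**, *68*, 3.
20. Giles, M.B. Multilevel Monte Carlo path simulation. *Oper. Res.* **2008**, *56*, 607–617.
21. Hardt, M.; Price, E. The noisy power method: A meta algorithm with applications. In *Proc. NeurIPS*, 2014.
22. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer, 2017.
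23. Minsker, S. Geometric median and robust estimation in Banach spaces. *Bernoulli* **2015**, *21*, 2308–2335.
24. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press, 2018.
25. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley, 1983.
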